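# Online learning in linearized optical tomography: how large a learning rate do thin beams allow?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Li and Liu apply stochastic gradient descent (SGD) with randomly placed beams to optical tomography. For the linearized problem they bound the covariance of the error when the learning rate $\eta$ is small enough, depending on the mesh. We determine how far this restriction can be relaxed. We work on the disk, with polynomials of degree less than $k$ as unknowns, Tikhonov parameter $\alpha\le1$, small $\eta$, and sufficiently thin normalized beams. The covariance stays bounded only for $\eta\lesssim\alpha/\log(1+\alpha k)$. Individual runs are nevertheless stable for $\eta\le c\alpha$ and every $k$. This range is sharp up to a constant: if the beam amplitude is random with a bounded density and $k\ge C\eta^{-4}$, the top Lyapunov exponent is $\log(1-\eta\alpha)+\Theta(\eta^2)$. For $\eta\ge C\alpha$ the iterates then diverge almost surely from almost every initial guess, although their mean converges. We also prove blow-up for $\eta\ge C\alpha$ on the square, with pixels and zero-width beams of constant amplitude, when the mesh limit is taken before the long-time limit.

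## 1. Introduction

Optical tomography images the inside of a scattering body from light that is sent in and collected at its boundary. In a planar medium without absorption, the intensity $f(x,v)$ obeys the radiative transfer equation (RTE)

$$v\cdot\nabla_xf=\sigma\mathcal Lf\quad\text{in }\Omega\times\mathbb S^1,\qquad f|_{\Gamma_-}=\phi,\qquad \mathcal Lf=\langle f\rangle-f. \tag{1}$$

Here $\langle f\rangle$ is the average over $v$, and $\Gamma_\pm=\{(x,v):x\in\partial\Omega,\ \pm n_x\cdot v>0\}$. An experiment prescribes $\phi$ and records $(n_x\cdot v)f$ on $\Gamma_+$.

Chen, Li and Liu [4] proposed to recover $\sigma$ online. Each step fires one beam from a random boundary point in a random direction, and makes one gradient step on the regularized misfit of that experiment. Their analysis treats the linearized problem. By [4, Theorem 2], the mean error decays whenever $\eta<2/(\|H\|+\alpha)$, where $H$ is the averaged normal operator. By [4, Theorem 3], the covariance is $O(\eta)$, but the proof takes $\eta$ small in terms of the number of unknowns. Since each step costs an experiment, one would like to know which learning rates survive mesh refinement.

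General theory leaves this open. Standard convergence results [8, 13] require $\eta$ to be at most the inverse Lipschitz constant of a single gradient, which is of order $1/k$ at resolution $k$. Second moments are governed by an exact matrix criterion [10, 12]. Under a closure approximation, the expected unregularized loss is known to diverge when $H$ has infinite trace [14]. But second moments need not describe individual runs [1, 7, 9], whose stability depends on a Lyapunov exponent [3]. We know of no earlier estimate of this exponent for tomography that is sharp and uniform in the dimension.

For thin beams on the disk we find three different thresholds.

| Quantity that stays under control | Largest learning rate, up to constants |
|---|---|
| the mean ([4]) | $1$ |
| the covariance (Theorem 1) | $\alpha/\log(1+\alpha k)$ |
| an individual run, on fine meshes (Theorems 2 and 3) | $\alpha$ |

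The second line evaluates the known matrix criterion. It shows that the covariance bound of [4] cannot hold uniformly in the mesh for any fixed $\eta$. The third line is our main result. It follows from the estimate, for small $\eta$,

$$c\eta^2\le\Lambda-\log(1-\eta\alpha)\le C\eta^2$$

on the top Lyapunov exponent $\Lambda$. The upper bound holds for every $k$. The lower bound assumes $k\ge C\eta^{-4}$ and a random fluctuation of the beam amplitude. The fluctuation may be arbitrarily small, at the cost of the constants.

All results concern the linearized problem, and the beam width is taken small after $k$, $\eta$ and $\alpha$ are fixed. None of them contradicts [4], where the mesh is fixed first.

Section 2 recalls what we need about SGD. Section 3 describes the beams and the discretization, and Section 4 proves the thresholds. Section 5 proves a weaker form of the lower bound on the square, the domain of the numerical tests in [4], with no amplitude fluctuation.

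## 2. Stochastic gradient descent and its stability

Let $V$ be a Euclidean space. Let $(\mathsf A_n,b_n)$ be independent copies of $(\mathsf A,b)$, where $\mathsf A$ is a uniformly bounded random linear map from $V$ to a Hilbert space and $\mathbb E\|b\|^4<\infty$. SGD for

$$\mathcal J(\sigma)=\tfrac12\mathbb E\|\mathsf A\sigma-b\|^2+\tfrac\alpha2\|\sigma\|^2$$

starts from a deterministic $\sigma_0$ and reads

$$\sigma_{n+1}=\rho\sigma_n-\eta\mathsf A_n^*(\mathsf A_n\sigma_n-b_n),\qquad\rho=1-\eta\alpha. \tag{2}$$

Throughout, $0<\eta\le\frac14$ and $0\le\alpha\le1$. We write

$$\mu_n=\mathsf A_n^*\mathsf A_n,\quad H=\mathbb E\mu_n,\quad B=\rho I-\eta H,\quad M_n=\rho I-\eta\mu_n,\quad T_n=M_{n-1}\cdots M_0.$$

By the Furstenberg–Kesten theorem [6], almost surely

$$\lim_{n\to\infty}\tfrac1n\log\|T_n\|=\lim_{n\to\infty}\tfrac1n\mathbb E\log\|T_n\|=:\Lambda(\eta,\alpha).$$

Factoring out $\rho$ gives

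$$\Lambda(\eta,\alpha)=\log\rho+\Lambda(\eta/\rho,0). \tag{3}$$

A positive exponent means divergence, whatever the data are.

**Lemma 1.** *If $\Lambda>0$, then for Lebesgue almost every $\sigma_0$ we have $\liminf\frac1n\log\|\sigma_n\|\ge\Lambda$ almost surely.*

*Proof.* Fix a realization. Then $\sigma_n-T_n\sigma_0$ does not depend on $\sigma_0$. Hence the initial guesses with $\|\sigma_n\|\le n^{-2}\|T_n\|$ lie in a slab of width $2n^{-2}$. Apply the Borel–Cantelli lemma in each ball of $V$, and then Fubini's theorem. ∎

We also use the von Bahr–Esseen inequality [2]. For real martingale differences $d_j$ and $1\le p\le2$,

$$\mathbb E\Big|\sum_jd_j\Big|^p\le2\sum_j\mathbb E|d_j|^p. \tag{4}$$

It extends to Euclidean spaces by pairing with an independent Gaussian vector.

## 3. Inverting with thin beams

In Sections 3 and 4, $\Omega$ is the unit disk.

### 3.1. Linearized problem

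Fix a bounded background $\sigma_{\rm b}\ge0$, and let $f$ solve (1) with $\sigma=\sigma_{\rm b}$. As in [4], the response to a perturbation $q$ is $(n_x\cdot v)\tilde f|_{\Gamma_+}$, where

$$v\cdot\nabla\tilde f=\sigma_{\rm b}\mathcal L\tilde f+q\mathcal Lf,\qquad\tilde f|_{\Gamma_-}=0.$$

It is measured in the norm $\|\cdot\|_+$ of $L^2(\Gamma_+,dx\,dv)$. These equations are well posed [5].

A ray entering at $e^{is}$, at angle $\gamma\in(0,\pi)$ to the tangent, leaves at $e^{it}$ with $t=s+2\gamma$. We identify it with the chord $\ell=(s,t)$ and put $\theta=s+\gamma$. Uniform $(s,\gamma)$ gives the uniform probability measure $m$ on the torus of pairs $(s,t)$. We write $Xq(\ell)=\int_\ell q$.

To model a Dirac source, divide the $(s,\gamma)$ rectangle into squares $Q$ of side $\varepsilon$. Let $\phi_Q=c_Q\mathbf 1_Q$, with $c_Q>0$ chosen so that the unscattered part of the measurement has norm one. Let $\mathsf A_Q$ be the linearized response map of $\phi_Q$. Each step of (2) uses

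$$\mathsf A=\sqrt\xi\,\mathsf A_{Q(\ell)},$$

where $\ell$ has law $m$ and $Q(\ell)$ is the square containing it. The factor $\xi\in[\frac12,\frac32]$ has mean one and is independent of $\ell$. Except in Theorem 3, $\xi\equiv1$ is allowed.

The unknown lies in the space $V_k\subset L^2(\Omega)$ of polynomials of degree less than $k$. Define $a_\ell\in V_k$ by $\langle a_\ell,q\rangle=Xq(\ell)$.

**Lemma 2.** *For fixed $k$, $\mathsf A_{Q(\ell)}^*\mathsf A_{Q(\ell)}\to a_\ell\otimes a_\ell$ on $V_k$ as $\varepsilon\to0$, uniformly in $\ell$.*

*Proof.* Suppose $v\cdot\nabla u=\sigma_{\rm b}\mathcal Lu+G$ with zero inflow. Then $\|u\|_2\le2\|v\cdot\nabla u\|_2$ and

$$\tfrac12\int_{\Gamma_+}(n_x\cdot v)u^2+\|\sqrt{\sigma_{\rm b}}\,\mathcal Lu\|_2^2=\langle G,u\rangle .$$

Together these give

$$\|u\|_2+\|(n_x\cdot v)u\|_+\le C\|G\|_2. \tag{5}$$

Let $f_{\rm u}$ be the unscattered beam, so that $v\cdot\nabla f_{\rm u}=-\sigma_{\rm b}f_{\rm u}$ with inflow $\phi_Q$. Put $\varsigma=\sup_Q\sin\gamma$. A chord has length $2\sin\gamma$, and $|n_x\cdot v|=\sin\gamma$ at both ends. Therefore $c_Q\le C/(\varepsilon\varsigma)$ and $\|\langle f_{\rm u}\rangle\|_1\le Cc_Q\varepsilon^2\varsigma^2$. The directions of the beam fill an arc of length $2\varepsilon$, so $\|\langle f_{\rm u}\rangle\|_\infty\le Cc_Q\varepsilon$. Hence $\|\langle f_{\rm u}\rangle\|_2\le C\sqrt\varepsilon$. The function $f-f_{\rm u}$ has source $\sigma_{\rm b}\langle f_{\rm u}\rangle$, so (5) gives $\|f-f_{\rm u}\|_2\le C\sqrt\varepsilon$.

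Let $\tilde f_{\rm u}$ be $-f_{\rm u}$ times the integral of $q$ along the ray from its entry point. Then $\tilde f-\tilde f_{\rm u}$ has source

$$\sigma_{\rm b}\langle\tilde f_{\rm u}\rangle+q\langle f_{\rm u}\rangle+q\mathcal L(f-f_{\rm u}).$$

By (5), $\mathsf A_Qq=-(n_x\cdot v)f_{\rm u}Xq+O(\sqrt\varepsilon\|q\|_\infty)$ in the norm $\|\cdot\|_+$. By the normalization and the uniform continuity of $Xq$, we get $\|\mathsf A_{Q(\ell)}q\|_+\to|Xq(\ell)|$, uniformly in $\ell$ and in unit vectors $q\in V_k$. ∎

For $\varepsilon=0$ we therefore define $\mathsf Aq=\sqrt\xi\,Xq(\ell)$. A statement holds **for thin beams** if it holds for all $0\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ may depend on $k$, $\eta$, $\alpha$, $\sigma_{\rm b}$ and the law of $\xi$. In particular, $\varepsilon_0$ does not depend on the number of steps.

### 3.2. Discretization

The Zernike space $V_j\ominus V_{j-1}$ has dimension $j$. It has a complex orthonormal basis $q_{j,l}$, $l=1-j,3-j,\dots,j-1$, with the classical property [11]

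$$Xq_{j,l}(\ell)=\frac{2}{\sqrt{\pi j}}\sin(j\gamma)e^{il\theta}. \tag{6}$$

For $\varepsilon=0$, it follows that $H$ acts on this space as multiplication by $\lambda_j=2/(\pi j)$. In particular, $\|H\|\le1$ and $0\le B\le\rho I$ for thin beams. Also, with $\Delta=\theta-\theta'$,

$$\langle a_\ell,a_{\ell'}\rangle=\sum_{j\le k}K_j(\ell,\ell'),\qquad K_j(\ell,\ell')=\frac4{\pi j}\sin j\gamma\,\sin j\gamma'\,\frac{\sin j\Delta}{\sin\Delta}. \tag{7}$$

**Lemma 3.** *Let $1<p<2$ and let $\ell'$ be any chord.*

1. *For $1\le J\le k$, we have $\|\sum_{j=J}^kK_j(\cdot,\ell')\|_{L^p(m)}\le C_pJ^{1-2/p}$.*
2. *The series $\sum_{j\ge1}K_j(\cdot,\ell')$ converges in $L^p(m)$ to $K(\cdot,\ell')$, where $K=1/|\sin\Delta|$ if the chords cross and $K=0$ otherwise.*
3. *For every polynomial $q$, we have $\|Xq\|_{L^4(m)}\le C\|q\|$.*

*Proof.* 1. For an interval $I$ of integers, put $g(x)=\sum_{j\in I}\sin(jx)/j$. With $u_\pm=\gamma\pm\gamma'$, the product formula for sines gives

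$$\pi\sin\Delta\sum_{j\in I}K_j=g(\Delta+u_-)+g(\Delta-u_-)-g(\Delta+u_+)-g(\Delta-u_+). \tag{8}$$

If $I\subset[J,2J)$, summation by parts yields $|g(x)|+|g'(x)|/J\le C/(1+J|x|)$ for $|x|\le\pi$. Since $g$ is odd,

$$g(\Delta+u)+g(\Delta-u)=g(u+\Delta)-g(u-\Delta).$$

The $L^p(du)$ norm of this difference is at most $C_pJ^{-1/p}\min(1,J|\sin\Delta|)$. Dividing by $|\sin\Delta|$ and taking the $L^p(d\Delta)$ norm gives $C_pJ^{1-2/p}$. Now sum over dyadic intervals.

2. Convergence in $L^p$ follows from item 1. Pointwise, $g$ tends to $(\pi\operatorname{sgn}x-x)/2$ for $0<|x|<2\pi$. The four arguments in (8) are $t-t'$, $s-s'$, $t-s'$ and $s-t'$. The linear terms cancel, and the signs cancel unless the endpoints interlace. In that case label them so that $s'<s<t'<t<s'+2\pi$. Then $0<\Delta<\pi$ and the right side of (8) tends to $\pi$.

3. By (6), $Xq$ is a trigonometric polynomial in $(\theta,\gamma)$ whose $H^{1/2}(\mathbb T^2)$ norm is at most $C\|q\|$. Use the embedding $H^{1/2}(\mathbb T^2)\subset L^4$. ∎

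## 4. Error analysis

A step along $\ell'$ changes the later residuals by a multiple of the kernel (7). Its limit $K(\cdot,\ell')$ has a pole of order one in the two-dimensional space of chords. The analysis uses this in three ways.

1. The pole just fails to be square integrable, which makes the covariance blow up.
2. It lies in $L^p$ for $p<2$, which keeps lower moments bounded.
3. It has height $1/h$ on a set of measure about $h^2$. For $h\ll\eta$ it amplifies large residuals often enough to cause exponential growth.

### 4.1. The covariance

For $\alpha>0$ put

$$S=\sum_{j\le k}\frac{j\lambda_j^2}{\lambda_j+\alpha}\asymp\frac{\log(1+\alpha k)}{\alpha}.$$

**Theorem 1.** *Let $\alpha>0$. For thin beams, the covariance of $\sigma_n$ is bounded in $n$ if $\eta S\le\frac12$. If $\eta S>2$, it is unbounded for almost every $\sigma_0$.*

*Proof.* Following [10, 12], consider the map $\mathcal T\Sigma=\mathbb E\,M_0\Sigma M_0$ on symmetric matrices. It is self-adjoint and preserves order. Hence $\mathbb E\|T_n\|^2$ is comparable to the $n$th power of its spectral radius, with constants depending on $k$.

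Take $\varepsilon=0$ and $\Sigma=H(H+\alpha)^{-1}$. Then

$$\mathcal T\Sigma-\Sigma=-(1-\rho^2+2\eta\rho H)\Sigma+\eta^2\,\mathbb E\xi^2\;\mathbb E\big[\langle a_\ell,\Sigma a_\ell\rangle\,a_\ell\otimes a_\ell\big].$$

The first term lies between $-2\eta H$ and $-\frac32\eta H$. By (7), $\langle a_\ell,\Sigma a_\ell\rangle$ is at most $2S$ and has mean $S$. Since $1\le\mathbb E\xi^2\le\frac54$,

$$\mathcal T\Sigma\le\Sigma-\eta\big(\tfrac32-\tfrac52\eta S\big)H,\qquad\operatorname{tr}\Sigma(\mathcal T\Sigma-\Sigma)\ge\eta S(\eta S-2).$$

So the spectral radius is below one in the first case and above one in the second. By Lemma 2, this persists for small $\varepsilon$.

In the first case, the terms of

$$\sigma_n=T_n\sigma_0+\eta\sum_{j<n}M_{n-1}\cdots M_{j+1}\mathsf A_j^*b_j$$

have geometrically summable $L^2$ norms. In the second case, the vectors $q$ with $\sup_n\mathbb E\|T_nq\|^2<\infty$ form a proper subspace. The initial guesses with bounded second moments lie in a single translate of it. The mean is bounded in both cases. ∎

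### 4.2. Stability on every mesh

For $\alpha>0$, let $\sigma^*$ minimize $\mathcal J$ on $V_k$. Put $e_n=\sigma_n-\sigma^*$ and $\beta=\|\sigma_0\|+(\mathbb E\|b\|^4)^{1/4}$. The fluctuation scale $\sqrt\eta$ found in [4] survives even where the covariance blows up.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for every $k$ and for thin beams, the following hold.*

1. *If $\eta\le c\alpha$, then for all $n$ and all unit vectors $\varphi\in V_k$,*
$$\mathbb E|\langle e_n,\varphi\rangle|\le\rho^n\|e_0\|+C\beta\alpha^{-5/4}\sqrt\eta .$$
2. *If $\eta\le c$, then $\Lambda(\eta,\alpha)\le\log(1-\eta\alpha)+C\eta^2$.*

*Proof.* We use a renewal recursion like those of second-moment analysis [14], but with exponent $p=8/5$. Let

$$\kappa_i=\sup\big(\mathbb E\|\mathsf AB^i\mathsf A'^*y\|^p\big)^{1/p},$$

where the supremum is over all possible values $\mathsf A'$ of $\mathsf A$ and all $\|y\|\le1$.

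For $\varepsilon=0$,

$$\mathsf AB^i\mathsf A'^*=\sqrt{\xi\xi'}\,\rho^i\sum_{j\le k}\chi_jK_j(\ell,\ell'),\qquad\chi_j=(1-\eta\lambda_j/\rho)^i .$$

The sequence $\chi_j$ is nondecreasing, and $\chi_j\le e^{-2\eta i/(\pi j)}$. Set $\chi_0=0$. Summation by parts and Lemma 3 give

$$\kappa_i\le C\rho^i\sum_{J\le k}(\chi_J-\chi_{J-1})J^{-1/4}\le C\rho^i\sum_{d\ge0}2^{-d/4}e^{-\eta i2^{-d}/\pi}\le C\rho^i(1+\eta i)^{-1/4}.$$

Consequently

$$\Theta:=\eta^p\sum_{i\ge0}\kappa_i^p\le C(\eta/\alpha)^{3/5}. \tag{9}$$

The value of $\kappa_i$ is unchanged if each $\mathsf A$ is replaced by $(\mathsf A^*\mathsf A)^{1/2}$. So it converges as $\varepsilon\to0$ by Lemma 2. It is also at most $C_k\rho^i$. By dominated convergence, (9) holds for thin beams after doubling $C$. Similarly, Lemmas 2 and 3 give $(\mathbb E\|\mathsf Aq\|^4)^{1/4}\le C\|q\|$ on $V_k$.

The mean $\bar\sigma_n=\mathbb E\sigma_n$ performs gradient descent on $\mathcal J$. Thus $\|\bar\sigma_n-\sigma^*\|\le\rho^n\|e_0\|$ and $\mathcal J(\bar\sigma_n)\le\mathcal J(\sigma_0)\le C\beta^2$. Hence $\bar r_n=\mathsf A_n\bar\sigma_n-b_n$ satisfies

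$$\|\bar r_n\|_{L^2}\le C\beta,\qquad\|\bar r_n\|_{L^4}\le C\beta\alpha^{-1/2}.$$

Put $w_n=\sigma_n-\bar\sigma_n$ and $r_n=\bar r_n+\mathsf A_nw_n$. Let $\mathbb E_j$ denote expectation given the steps before $j$. From (2),

$$w_n=-\eta\sum_{j<n}B^{n-1-j}\big(\mathsf A_j^*r_j-\mathbb E_j\mathsf A_j^*r_j\big). \tag{10}$$

The map $\mathsf A_n$ is independent of this sum. Conditioning on it and applying (4),

$$\mathbb E\|\mathsf A_nw_n\|^p\le C\eta^p\sum_{j<n}\kappa_{n-1-j}^p\mathbb E\|r_j\|^p\le C\Theta\Big(\beta^p+\max_{j<n}\mathbb E\|\mathsf A_jw_j\|^p\Big).$$

By (9), $C\Theta\le\frac12$ when $\eta\le c_1\alpha$, for a small absolute constant $c_1\le\frac14$. Induction then gives $\|\mathsf A_nw_n\|_{L^p}\le C\beta(\eta/\alpha)^{3/8}$.

Now pair (10) with $\varphi$ and split $r_j$ into its two parts. With $i=n-1-j$, Hölder's inequality gives

$$\|\langle\mathsf A_jB^i\varphi,\bar r_j\rangle\|_{L^2}\le C\beta\rho^i\alpha^{-1/2},\qquad\|\langle\mathsf A_jB^i\varphi,\mathsf A_jw_j\rangle\|_{L^{8/7}}\le C\beta\rho^i(\eta/\alpha)^{3/8}.$$

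Applying (4) with exponents $2$ and $8/7$,

$$\mathbb E|\langle w_n,\varphi\rangle|\le C\beta\eta\big[(\eta\alpha)^{-1/2}\alpha^{-1/2}+(\eta\alpha)^{-7/8}(\eta/\alpha)^{3/8}\big]\le C\beta\alpha^{-5/4}\sqrt\eta.$$

This proves item 1.

Taking $b=0$, we see that $\mathbb E\|T_n\|$ is bounded, so $\Lambda\le0$ whenever $\eta\le c_1\alpha$. Given $\tau\le c_1$, choose $\eta'\le\tau$ with $\eta'/(1-\eta'^2/c_1)=\tau$. By (3),

$$\Lambda(\tau,0)=\Lambda(\eta',\eta'/c_1)-\log(1-\eta'^2/c_1)\le C\tau^2.$$

Using (3) again with $\tau=\eta/\rho$ proves item 2. ∎

### 4.3. Almost sure divergence

The usual lower bound for $\Lambda(\eta,0)$ comes from determinants. Here it is $O(k^{-2}\log k)$ and disappears under refinement. We instead build a substitute for $\log\|q\|$ that sees only the largest oscillations of $Xq$ at one scale $h$.

Fix $0<h<1/100$ with $h/\pi$ irrational. Let $\operatorname{arc}\ell\in[0,\pi]$ be the length of the shorter arc cut off by $\ell$. Put

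$$\mathcal Z=\{z:\operatorname{arc}z\ge2h\},\qquad\delta=\frac{h^2}{12\pi^2}.$$

For a function $R$ of chords and $z=(s,t)$, define

$$DR(z)=R(s,t)-R(s+h,t)-R(s,t+h)+R(s+h,t+h).$$

We call the four chords on the right the *corners* of $z$. Finally, set $W_\ell=DXa_\ell$ and

$$F(\ell)=\begin{cases}1/(20h),&\operatorname{arc}\ell\ge h,\\ h/10,&h^2\le\operatorname{arc}\ell<h,\\0,&\operatorname{arc}\ell<h^2.\end{cases}$$

**Lemma 4.** *There is an absolute constant $C$ such that the following hold for $k\ge Ch^{-4}$.*

1. *For every $\ell$, $\ m\{z\in\mathcal Z:|W_\ell(z)|\ge F(\ell)\}\ge2\delta$.*
2. *For every $z\in\mathcal Z$, $\ \int\min\{1,|W_\ell(z)|/F(\ell)\}\,dm(\ell)\le Ch^2$. The minimum is read as $1$ when $F(\ell)=0$.*

*Proof.* Let $W_\ell^\infty=DK(\cdot,\ell)$. We use Lemma 3 with $p=8/7$ and the symmetry of the kernels. With either variable fixed, the $L^1(m)$ norm of $W-W^\infty$ in the other is at most $Ck^{-3/4}$. This is at most $h\delta/10$ under the hypothesis on $k$.

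1. We may assume $F(\ell)>0$. Write $\ell=(s',t')$ with $t'=s'+\operatorname{arc}\ell$. Consider $z=(s'-h+u,\,t'+u')$, where

$$(u,u')\in(0,h)\times(h,2h)\ \text{ if }\operatorname{arc}\ell\ge h,\qquad(u,u')\in(0,h^2)\times(1,2)\ \text{ otherwise}.$$

These $z$ lie in $\mathcal Z$ and have measure $3\delta$. Exactly the two corners with first endpoint $s'+u$ cross $\ell$. With $\Delta=(u+u')/2$, in both cases

$$|W_\ell^\infty(z)|=\frac1{\sin\Delta}-\frac1{\sin(\Delta+h/2)}\ge\frac h2\,\frac{\cos(\Delta+h/2)}{\sin^2(\Delta+h/2)}\ge2F(\ell).$$

By Markov's inequality, $|W_\ell-W_\ell^\infty|>F(\ell)$ on a set of measure at most $\delta$.

2. The chords with $F=0$ have measure $h^2/\pi$. On the others, replacing $W$ by $W^\infty$ costs at most $\delta$. If $\operatorname{arc}\ell<h$, then $W_\ell^\infty(z)=0$ unless the short arc of $\ell$ contains one of $s,s+h,t,t+h$. Such chords have measure $O(h^2)$. It therefore suffices to show

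$$\int|W^\infty_\ell(z)|\,dm(\ell)\le Ch. \tag{11}$$

Let $d(\ell)$ be the sum, over the two endpoints of $\ell$, of their arc distances to $\{s,t\}$. Then $m\{d\le x\}\le Cx^2$. If $\ell$ crosses $z$, label the endpoints as in Lemma 3. Both

$$2\Delta=(s-s')+(t-t')\quad\text{and}\quad2\pi-2\Delta=(t'-s)+(s'+2\pi-t)$$

are at least $d$, so $|\sin\Delta|\ge d/\pi$. The same holds for each corner with its own $d$, which differs from this one by at most $2h$. Hence the region $d\le10h$ contributes $O(h)$ to (11).

Now let $d>10h$, and suppose $\ell$ crosses some corner. The values of $\Delta$ at the corners span an interval of length $h$, on which $|\sin|\ge cd$. At most one endpoint of $\ell$ lies in $[s,s+h]\cup[t,t+h]$, so there are two cases.

- If neither endpoint does, $\ell$ crosses all four corners. Then $W_\ell^\infty(z)$ is a second difference of $1/|\sin|$, and is $O(h^2/d^3)$.
- If one does, $\ell$ crosses exactly two corners, which share an endpoint. Then $W_\ell^\infty(z)$ is a first difference, and is $O(h/d^2)$. The chords of this kind with $d\le x$ have measure $O(hx)$.

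In either case the shell $x<d\le2x$ contributes $O(h^2/x)$. Summing over dyadic $x\ge10h$ proves (11). ∎

**Theorem 3.** *Suppose $\xi$ has a bounded density. There are $c,C>0$, depending only on the bound for this density, such that for $k\ge C\eta^{-4}$ and thin beams,*

$$\Lambda(\eta,\alpha)\ge\log(1-\eta\alpha)+c\eta^2.$$

*If also $\eta\ge C\alpha$, then for almost every initial guess, almost surely $\liminf\frac1n\log\|\sigma_n\|\ge c\eta^2/2$.*

*Proof.* The last assertion follows from the first and Lemma 1. By (3), it suffices to prove the first for $\alpha=0$ and $\eta\le\frac13$.

*Step 1: averaging over the amplitude.* As in spectral averaging for random operators, the density rules out exact cancellations. For all real $y$,

$$\mathbb E\log|1-\xi y|\ge-C\min(1,|y|),\qquad\mathbb E\big(\log^-|1-\xi y|\big)^2\le C. \tag{12}$$

Indeed, if $|y|\le\frac13$ then $\log|1-\xi y|\ge-3|y|$. If $|y|>\frac13$ then $\mathbb P(|1-\xi y|\le x)\le Cx$ for all $x>0$.

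*Step 2: the functional.* For $q\in V_k\setminus\{0\}$, let $U=|DXq|$ on $\mathcal Z$, and let $U^*$ be its decreasing rearrangement. Define

$$\Phi(q)=\frac1\delta\int_0^\delta\log U^*=\max_{\mathcal E\subset\mathcal Z,\ m(\mathcal E)=\delta}\ \frac1\delta\int_{\mathcal E}\log U\,dm .$$

By (6), on the strip $0<t-s<2\pi$ the function $Xq$ is a nonzero finite sum of exponentials $e^{i(\nu s+\nu't)}$ with $\nu,\nu'\in\mathbb Z+\frac12$. The operator $D$ multiplies each by $(1-e^{i\nu h})(1-e^{i\nu'h})\ne0$. So $U>0$ almost everywhere. Rearrangement is a contraction in the supremum norm, so $\Phi$ is finite and continuous. By homogeneity,

$$|\Phi(q)-\log\|q\||\le C_{k,h}. \tag{13}$$

*Step 3: one iteration.* Take $\varepsilon=0$ and fix $q$ and $\ell$. One step maps $q$ to $q'=q-\eta\xi ra_\ell$, where $r=Xq(\ell)$. It maps $U$ to $U'=|DXq-\eta\xi rW_\ell|$. Choose a maximizing set $\mathcal E$ for $q$, so that $U\ge U^*(\delta)$ on $\mathcal E$ and $U\le U^*(\delta)$ on $\mathcal Z\setminus\mathcal E$. Put $x=\eta|r|F(\ell)/4$. We claim that

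$$\delta\,\Phi(q')\ge\int_{\mathcal E\cap\{U<x\}}\log x\,dm+\int_{\mathcal E\cap\{U\ge x\}}\log U'\,dm. \tag{14}$$

If $x\le U^*(\delta)$, the first set is empty and we simply test $\Phi(q')$ with $\mathcal E$. Otherwise, item 1 of Lemma 4 supplies a subset of $\mathcal Z\setminus\mathcal E$ of measure $\delta$ on which $U'\ge2x-U^*(\delta)\ge x$. Exchanging $\mathcal E\cap\{U<x\}$ for a part of this subset of equal measure proves (14).

On $\mathcal E\cap\{U\ge x\}$ we have $U'=U|1-\xi y|$, where $y$ does not depend on $\xi$, and $|y|\le4|W_\ell|/F(\ell)$ if $F(\ell)>0$. So (12) and (14) give

$$\mathbb E_\xi\Phi(q')-\Phi(q)\ge\frac1\delta\int_{\mathcal E}\Big[\log^+\frac xU-C\min\Big\{1,\frac{|W_\ell|}{F(\ell)}\Big\}\Big]dm .$$

*Step 4: averaging over the chord.* By item 2 of Lemma 4, the negative term costs at most $Ch^2$ on average.

For the positive term let $\tau=U^*(\delta/2)$. Then $U\le\tau$ on one half of $\mathcal E$ and $U\ge\tau$ on the other. Each $z$ in the second half has a corner $\ell$ with $|Xq(\ell)|\ge\tau/4$, and all its corners have $\operatorname{arc}\ell\ge h$. Since $m$ is translation invariant, such chords $\ell$ have measure at least $\delta/8$. For each of them $x\ge\eta\tau/(320h)$. Integrating over the first half of $\mathcal E$, we obtain

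$$\mathbb E\Phi(q')-\Phi(q)\ge\frac\delta{16}\log\frac\eta{320h}-Ch^2. \tag{15}$$

Recall that $\delta=h^2/(12\pi^2)$. Choose $h\in[c_0\eta,2c_0\eta]$, with $c_0$ so small that the right side is at least $2h^2$. The constant $c_0$ depends only on the density bound.

*Step 5: positive width.* For a unit vector $q$ and small $\varepsilon$,

$$\big|1-\eta\xi\|\mathsf A_{Q(\ell)}q\|_+^2\big|\le\|M_0q\|\le C_k.$$

By (12) and (13), the random variables $\Phi(M_0q)$ are bounded in $L^2$. Along any sequence $\varepsilon_i\to0$, $q_i\to q$, they converge almost surely, by Lemma 2 and the continuity of $\Phi$. So their expectations converge as well. By compactness of the unit sphere and homogeneity,

$$\mathbb E\Phi(M_0q)\ge\Phi(q)+h^2$$

for thin beams and all $q\ne0$. Iteration gives $\mathbb E\Phi(T_nq)\ge\Phi(q)+nh^2$. By (13), $\Lambda(\eta,0)\ge h^2\ge c_0^2\eta^2$. ∎

These bounds limit the speed promised by [4, Theorem 2]. For zero-width beams, the contraction factor of the mean is $\|B\|=1-\eta(\alpha+\lambda_k)$. A learning rate of order one would reduce the error by a constant factor in about $\alpha^{-1}$ experiments. Under the amplitude assumption of Theorem 3, a rate $\eta\le\frac14$ that is stable on all meshes is $O(\alpha)$, and by Theorem 2 this order is attained. So on fine meshes the correct time scale is $\alpha^{-2}$, which is also the order of the number of eigenvalues of $H$ above $\alpha$.

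## 5. The setting of the numerical tests

The computations in [4] use a uniform grid on $\Omega=[0,1]^2$ and sources of equal amplitude. We show that the barrier at $\eta\asymp\alpha$ also appears in such a setting. We do not prove a matching stability result here.

Let $V_k$ now be the piecewise constant functions on the $k\times k$ grid, and define $a_\ell$ as before. Chords are drawn from a uniform boundary point and a uniform inflow direction. Let the background $\sigma_{\rm b}\ge0$ and the true perturbation $\tilde\sigma$ be continuous on $\overline\Omega$, and let the data be the exact linearized responses to $\tilde\sigma$. The initial guess $\sigma_0$ is the projection onto $V_k$ of a continuous function $\sigma^{\rm in}\ne\tilde\sigma$.

For sources $|Q|^{-1/2}\mathbf 1_Q$, the argument of Lemma 2 applies at almost every chord. It gives the zero-width iteration

$$\sigma_{n+1}=\rho\sigma_n-\eta r_na_{\ell_n},\qquad r_n=\omega(\ell_n)X(\sigma_n-\tilde\sigma)(\ell_n), \tag{16}$$

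with weight $\omega=|n_x\cdot v|_{\rm in}\,|n_x\cdot v|_{\rm out}\,e^{-2X\sigma_{\rm b}}$.

**Theorem 4.** *There are $c,C>0$, depending only on $\sup\sigma_{\rm b}$, such that for $\eta\ge C\alpha$ the iteration (16) satisfies*

$$\lim_{n\to\infty}\ \liminf_{k\to\infty}\ \mathbb P\Big(\max_{j\le n}\Big|\int_\Omega\sigma_j\Big|>e^{c\eta^2n}\Big)=1.$$

*Proof.* With $G_{nj}=\langle a_{\ell_n},a_{\ell_j}\rangle$, the residuals satisfy

$$r_n=\omega(\ell_n)\Big[X(\rho^n\sigma_0-\tilde\sigma)(\ell_n)-\eta\sum_{j<n}\rho^{n-1-j}G_{nj}r_j\Big]. \tag{17}$$

*Step 1: the mesh limit.* Let $x_{ij}$ be the intersection point of the lines carrying $\ell_i$ and $\ell_j$. Almost surely, $G_{ij}=G(\ell_i,\ell_j,kx_{ij})$ for large $k$. Here $G=0$ for disjoint chords, while for crossing chords with directions $v,v'$,

$$G(\ell,\ell',u)=\sum_P|(u+\mathbb Rv)\cap P|\,|(u+\mathbb Rv')\cap P|,$$

the sum being over the unit lattice squares $P$. This function is $\mathbb Z^2$-periodic in $u$. It is jointly continuous when $v,v'$ are parallel neither to each other nor to an axis. If their slopes have opposite signs, it vanishes at $u=0$ and is at least $1$ at $u=(\frac12,\frac12)$. In that case it is not constant in $u$.

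For finitely many chords, the points $kx_{ij}$ modulo $\mathbb Z^2$, $i>j$, converge in law to independent uniform points $u_{ij}$, independent of the chords. To see this, take integer vectors $\nu_{ij}$, not all zero, and put $Y=\sum\nu_{ij}\cdot x_{ij}$. This is a rational function of the slopes and intercepts. It is nonconstant, because it has a pole where a pair of lines with $\nu_{ij}\ne0$ becomes parallel. So $Y$ maps absolutely continuous measures to absolutely continuous measures. By the Riemann–Lebesgue lemma, $\mathbb E[ge^{2\pi ikY}]\to0$ for every bounded function $g$ of the chords, which proves the claim.

Over any fixed number of steps, the chords and residuals therefore converge jointly in law. The limit solves (17) with $\sigma_0=\sigma^{\rm in}$ and $G_{ij}=G(\ell_i,\ell_j,u_{ij})$. We now study this limit.

*Step 2: growth.* Choose small closed neighborhoods $\mathcal C_\pm$ of the two diagonals in the space of chords. We arrange that all their chords have length at least one, and that every chord in one family crosses every chord in the other. For such pairs, $\omega\ge c$, $G\le C$ and $\operatorname{Var}_uG\ge c$. Put

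$$N_n=\sum_{j<n,\ \ell_j\in\mathcal C_+\cup\mathcal C_-}\rho^{2(n-1-j)}r_j^2 .$$

We always have $N_{n+1}\ge\rho^2N_n$.

One family carries at least half of $N_n$. With conditional probability at least $c$, the chord $\ell_n$ falls in the other family. Condition also on $\ell_n$, and on those $u_{nj}$ for which $\ell_j$ is outside the first family. Then $r_n$ is a constant plus a linear combination of independent, uniformly bounded variables whose variances are bounded below. Conditionally,

$$\mathbb Er_n^2\ge c\eta^2N_n,\qquad\mathbb Er_n^4\le C(\mathbb Er_n^2)^2.$$

By the Paley–Zygmund inequality, $N_{n+1}\ge\rho^2(1+c\eta^2)N_n$ with probability at least $c$, given the past. The strong law for bounded martingale differences now yields

$$\liminf_{n\to\infty}\tfrac1n\log N_n\ge2\log\rho+c\eta^2 \tag{18}$$

almost surely, provided some $N_n$ is positive.

*Step 3: the growth starts.* The X-ray transform is injective, so $X\sigma^{\rm in}\ne X\tilde\sigma$ on a set of chords of positive measure. At each such chord, $X(\rho^n\sigma^{\rm in}-\tilde\sigma)$ vanishes for at most one $n$. By (17), almost surely some $r_j$ is nonzero.

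The chord $\ell_j$ crosses the diagonal of opposite slope. Hence it crosses a set of chords of positive measure in the corresponding family, and for these $G$ is not constant in $u$. At every later step, the conditional probability that $\ell_n\in\mathcal C_+\cup\mathcal C_-$ and $r_n\ne0$ is thus at least a positive number depending only on $\ell_j$. So almost surely some $N_n$ is positive.

Finally, integrating (16) gives $\int\sigma_{j+1}=\rho\int\sigma_j-\eta r_j|\ell_j|$. This identity passes to the mesh limit and implies

$$\max_{j\le n}\Big|\int_\Omega\sigma_j\Big|\ge\frac\eta2\sqrt{N_n/n}.$$

For $\eta\ge C\alpha$, the right side of (18) is at least $c\eta^2/2$. After decreasing $c$, the theorem follows from the convergence in law of Step 1. ∎

## References

[1] A. Agaskar, C. Wang and Y. M. Lu, *Randomized Kaczmarz algorithms: exact MSE analysis and optimal sampling probabilities*, IEEE GlobalSIP, 2014.

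[2] B. von Bahr and C.-G. Esseen, *Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$*, Ann. Math. Statist. 36 (1965), 299–303.

[3] D. Chemnitz and M. Engel, *Characterizing dynamical stability of stochastic gradient descent in overparameterized learning*, arXiv:2407.20209.

[4] K. Chen, Q. Li and J.-G. Liu, *Online learning in optical tomography: a stochastic approach*, arXiv:1710.09521.

[5] H. Egger and M. Schlottbom, *An $L^p$ theory for stationary radiative transfer*, Appl. Anal. 93 (2014), 1283–1296.

[6] H. Furstenberg and H. Kesten, *Products of random matrices*, Ann. Math. Statist. 31 (1960), 457–469.

[7] M. Gürbüzbalaban, U. Şimşekli and L. Zhu, *The heavy-tail phenomenon in SGD*, ICML, 2021.

[8] B. Jin and X. Lu, *On the regularizing property of stochastic gradient descent*, Inverse Problems 35 (2019), 015004.

[9] X. Li and W. B. Wu, *Gaussian limits for SGD without stationary moments*, arXiv:2610.05599.

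[10] C. Ma and L. Ying, *On linear stability of SGD and input-smoothness of neural networks*, NeurIPS, 2021.

[11] R. B. Marr, *On the reconstruction of a function on a circular domain from a sampling of its line integrals*, J. Math. Anal. Appl. 45 (1974), 357–374.

[12] R. Mulayoff and T. Michaeli, *Exact mean square linear stability analysis for SGD*, COLT, 2024; arXiv:2306.07850.

[13] D. Needell, N. Srebro and R. Ward, *Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm*, Math. Program. 155 (2016), 549–573.

[14] M. Velikanov, D. Kuznedelev and D. Yarotsky, *A view of mini-batch SGD via generating functions: conditions of convergence, phase transitions, benefit from negative momenta*, ICLR, 2023; arXiv:2206.11124.
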